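\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\err}{\mathrm{err}}
\newcommand{\IS}{\mathrm{IS}}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\pfstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{The Resolution Limit of Online Localized Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the metrics for which an online conformal method can guarantee empirical coverage around every center, on arbitrary data streams. Every metric space has a \emph{resolution} $\kappa\in[1,3]$. Suppose the radius of a ball may be blurred by a factor $c$. If $c>\kappa$, a deterministic method has nearly nominal coverage on every ball and time interval containing at least a constant multiple of $\log T+\log\log\Delta$ observations, where $T$ is the known horizon and $\Delta$ is the ratio of the largest to the smallest radius. If $c<\kappa$, all the misses of any method can be forced into one ball whose $c$-fold enlargement contains no covered observation. For the exponential localizer without blurring, marginal and local coverage errors can both be made $o(T)$ exactly when $\kappa=1$, which is a finitary form of Krivine--Maurey stability. In $L_p$ with $1\le p<\infty$, one method attains local coverage error $m^{-1/\max(p,2)}$, up to logarithmic factors, at every center and bandwidth with kernel mass $m$. This bound does not depend on the dimension, and its exponent is optimal in infinite dimension. The infinite-dimensional sup norm has $\kappa=3$. For bounded scores, our methods also compete locally in interval score with any finite pool of experts. We give a polynomial-time implementation only for $c>3$.
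\end{abstract}

\section{Introduction}

A sequence of prediction sets can miss exactly a fraction $\alpha$ of its responses while placing all of those misses in one region of covariate space. Localization is meant to prevent this. Let the covariates lie in a metric space $(\X,\rho)$, let $\err_t=\one\{Y_t\notin C_t(X_t)\}$, and let $H_h(x,x')=e^{-\rho(x,x')/h}$. The target is
\begin{equation}\label{eq:goal}
\bar e_I(x,h):=\frac{1}{m_I(x,h)}\sum_{t\in I}H_h(x,X_t)\,\err_t\approx\alpha,
\qquad m_I(x,h):=\sum_{t\in I}H_h(x,X_t),
\end{equation}
for every center $x$, bandwidth $h$ and time interval $I$ with enough mass $m_I(x,h)$.

Lai and Raskutti \cite{lai} introduced online localized conformal prediction (OLCP), which applies the feedback rule of \cite{aci} to the localized quantiles of \cite{guan}. They implement it with the localizer $H_h$, and their OLCP-Hedge aggregates several bandwidths. The coverage guarantees for both methods are marginal. The authors identify the choice of metric as a limitation and leave local guarantees to future work.

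These two issues are linked. In a time series, future covariates can depend on past responses, and hence on past errors. The stream can therefore arrange for the missed points to be neighbors. Whether it has room to do so depends on the metric. The criterion is not dimension or uniform convexity: a dimension-free guarantee holds for the $\ell_1$ norm, and fails for some norms arbitrarily close to the Euclidean one.

This paper makes four contributions. The upper bounds use a known horizon and scores in $(0,1]$, and assume nothing else about the stream.
\begin{itemize}
\item We prove a threshold theorem for coverage on balls. When radii may be blurred by a factor $c$, the optimal additive slack is logarithmic for $c>\kappa$ and linear in $T$ for $c<\kappa$. The logarithmic order is exact in infinite-dimensional normed spaces when $\kappa<c<\sqrt3$ (Theorem~\ref{thm:threshold}).
\item We show that $\kappa\le3$ for every metric and that $3$ cannot be lowered. For $c>3$ and a bounded range of radii, the method runs in polynomial time and accesses the metric only through distances between observations.
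\item We show that marginal and kernel-weighted coverage errors can both be made $o(T)$, with no blurring, if and only if $\kappa=1$ (Theorem~\ref{thm:iff}).
\item For $L_p$ with $1\le p<\infty$, we attain \eqref{eq:goal} at all centers, bandwidths and intervals at once. The error is $m^{-1/\max(p,2)}$ up to logarithmic factors, and no dimension-free bound has a better exponent. The same method competes with every expert's interval score in every neighborhood (Theorem~\ref{thm:lp}).
\end{itemize}

\section{Problem setup and related work}

Fix $\alpha\in(0,1)$ and a known horizon $T\ge4$. In round $t$ a method sees $X_t\in\X$, chooses $q_t\in[0,1]$, and outputs $C_t(X_t)=\{y:s(X_t,y)\le q_t\}$. It then sees $S_t=s(X_t,Y_t)$. Scores take values in $(0,1]$, which an increasing transformation can always arrange. Thus $q_t=0$ gives the empty set and $q_t=1$ the full set. The stream is arbitrary, and methods are deterministic unless stated otherwise.

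\paragraph{Efficiency.}
Coverage alone does not make a set useful. We let $K\ge1$ experts announce thresholds $q_{t,i}\in[0,1]$ before each prediction. They may, for example, be OLCP runs with different bandwidths. We compare thresholds by the interval score
\[
\IS_t(q):=q+(S_t-q)_+/\alpha,
\]
which charges for the radius of the set and for the distance by which it misses.

\paragraph{Coverage on balls.}
Let $N_I(x,r)$ count the rounds $t\in I$ with $\rho(x,X_t)\le r$, and let $E_I(x,r)$ count the misses among them. Even on the line, a stream can sort missed and covered points onto opposite sides of a sharp boundary by bisection. We therefore allow a tolerance $c>1$ in the radius. For $0<\varepsilon<\min(\alpha,1-\alpha)$, consider
\begin{equation}\label{eq:slack}
E_I(x,r)\le(\alpha+\varepsilon)N_I(x,cr)+M,
\qquad
E_I(x,cr)\ge(\alpha-\varepsilon)N_I(x,r)-M.
\end{equation}
Given $r_0>0$ and $\Delta\ge3$, take the infimum of the $M\ge0$ for which some method satisfies \eqref{eq:slack} on every stream, for all $x\in\X$, $r\in[r_0,\Delta r_0]$ and intervals $I\subseteq[T]$. The \emph{minimax slack} $\mathcal M(T,\Delta,c,\varepsilon)$ is the supremum of this quantity over $r_0$.

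\paragraph{Local and group coverage.}
Local guarantees for exchangeable or independent data appear in \cite{guan,hore,conrad}. On adversarial streams, coverage is known for finitely many groups \cite{gupta,bastani,bharti} and for classes equipped with an online regression oracle \cite{garg}. Kernel methods \cite{zecchin,dwork} work in the reproducing kernel Hilbert space of one positive-definite kernel. Their cumulative error bounds are at best of order $\sqrt T$, which gives no control of neighborhoods with smaller mass. Sanchela and Anand \cite{laci} weight the feedback itself locally, and leave guarantees for that method open.

\paragraph{Other related work.}
Our calibration step is a form of defensive forecasting \cite{vovk}. We approximate neighborhoods online by the constructions of \cite{littlestone,bendavid}, in their versions for partial concepts \cite{partial} and real-valued classes, and we use sequential chaining \cite{rst}. The passage between trees and ladders adapts an argument of Shelah and Hodges; see \cite{almm}, and \cite{dg} for real-valued classes. The factor $3$ arises from the same triangle inequality as in distance oracles \cite{tz}, and one lower bound uses a pairing strategy like those for the carpool problem \cite{ajtai}. Our contribution is the geometric characterization of local coverage and the rates, including the dimension-free estimate for $L_p$ distances in Lemma~\ref{lem:lp}.

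\section{Methods}

\subsection{Calibration against predictable windows}

A \emph{window} $g$ is a rule that computes a weight $g_t\in[-1,1]$ from $X_1,\dots,X_t$. Let $\mathcal G$ be a countable family of windows with prior weights $\pi(g)>0$ summing to at most one.

\paragraph{Bets.}
Put $\psi_{t,0}(q)=1$ and $\psi_{t,i}(q)=q_{t,i}-q$ for $i\in[K]$. Convexity of $\IS_t$ gives
\begin{equation}\label{eq:is}
\alpha\bigl(\IS_t(q_t)-\IS_t(q_{t,i})\bigr)\le\psi_{t,i}(q_t)(\err_t-\alpha).
\end{equation}
A \emph{bet} $j=(g,I,i,\eta)$ consists of a window, an interval, an index $i\in\{0,\dots,K\}$ and a stake $\eta\in\{\pm2^{-k}:1\le k\le\lceil\log_2T\rceil\}$. Write $\phi_{t,j}(q)=\eta\one\{t\in I\}g_t\psi_{t,i}(q)$. Algorithm~\ref{alg} chooses $q_t$ so that the total capital of the bets cannot grow.

\begin{algorithm}[h]
\caption{Window calibration}\label{alg}
\begin{algorithmic}[1]
\Require level $\alpha$, horizon $T$, windows $\mathcal G$ with prior $\pi$, $K$ experts
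\State Give each bet $j=(g,I,i,\eta)$ the capital $W_{0,j}=\pi(g)/(2T^3(K+1))$
\For{$t=1,\dots,T$}
\State Observe $X_t$ and $(q_{t,i})_i$, and form the affine function $\Psi_t(q)=\sum_jW_{t-1,j}\phi_{t,j}(q)$
\State Let $q_t$ be the smallest zero of $\Psi_t$ in $[0,1]$; if there is none, let $q_t=\one\{\Psi_t(0)>0\}$
\State Output $C_t(X_t)$ and observe $\err_t$
\State Set $W_{t,j}=W_{t-1,j}\bigl(1+\phi_{t,j}(q_t)(\err_t-\alpha)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Calibration on each window]\label{prop:cal}
Let $L(g)=\ln(2T^3(K+1)/\pi(g))$. On every stream, for all $g\in\mathcal G$, intervals $I$ and $i\in\{0,\dots,K\}$,
\[
\Bigl|\sum_{t\in I}g_t\psi_{t,i}(q_t)(\err_t-\alpha)\Bigr|\le3\Bigl(L(g)\sum_{t\in I}g_t^2\Bigr)^{1/2}+2L(g).
\]
\end{proposition}

Appendix~\ref{app:cal} gives the proof. It remains to decide whether a small family of windows can imitate all the neighborhoods of the space.

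\subsection{The resolution of a metric space}

\paragraph{Trees and ladders.}
An \emph{$(r,c)$-tree} of depth $n$ is a complete binary decision tree in which each path meets $n$ nodes. Every node carries a point $z\in\X$ and has an \emph{in} branch and an \emph{out} branch. Every path carries a center $x\in\X$ such that
\[
\rho(x,z)\le r\ \text{ where the path goes in},\qquad \rho(x,z)>cr\ \text{ where it goes out}.
\]
Let $D(c)$ be the supremum of the depths of such trees over all $r>0$. It is nonincreasing in $c$. The \emph{resolution} of $\X$ is
\[
\kappa:=\inf\{c>1:D(c)<\infty\}.
\]
A \emph{$c$-ladder} of length $n$ is a sequence of pairs $(x_i,z_i)_{i\le n}$ such that, for some $r>0$,
\[
\rho(x_i,z_j)\le r\ \text{ for }j<i,\qquad \rho(x_i,z_j)>cr\ \text{ for }j\ge i.
\]
Let $\ell(c)$ be the supremum of their lengths. Krivine and Maurey \cite{km} call a Banach space stable if the two iterated limits of $\rho(x_i,z_j)$ agree along bounded sequences whenever both exist. Finiteness of $\ell(c)$ for all $c>1$ is a finitary version of that property.

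\begin{proposition}[Geometry of the resolution]\label{prop:geo}
In every metric space, $D(3)\le1$, so $\kappa\in[1,3]$. For every $c>1$,
\[
\lfloor\log_2\ell(c)\rfloor\le D(c)\le4^{\ell(\sqrt c)+2}.
\]
\end{proposition}

\paragraph{Guarantee.}
Above the resolution, every ball can be enlarged by a factor at most $c$ to a set of rounds on which the method is both valid and efficient.

\begin{theorem}[Coverage and efficiency on all balls]\label{thm:balls}
Let $1<c_0<c$ with $D(c_0)<\infty$, and let $r_0>0$. There is a family of windows for which Algorithm~\ref{alg} has the following property on every stream. For every $x\in\X$ and $r>0$ there is a set $A$ with
\[
\{t:\rho(x,X_t)\le r\}\subseteq A\subseteq\{t:\rho(x,X_t)\le cr\}
\]
such that, for every interval $I$ and expert $i$,
\[
\max\Bigl\{\Bigl|\sum_{t\in A\cap I}(\err_t-\alpha)\Bigr|,\ \alpha\sum_{t\in A\cap I}\bigl(\IS_t(q_t)-\IS_t(q_{t,i})\bigr)\Bigr\}\le3\sqrt{L\,|A\cap I|}+2L,
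\]
where
\[
L=(D(c_0)+3)\ln(T+1)+\ln(10(K+1))+2\ln\Bigl(2+\frac{|\ln(r/r_0)|}{\ln(c/c_0)}\Bigr).
\]
The bound also holds for $A=[T]$ with $L=\ln(4T^3(K+1))$.
\end{theorem}

Below the resolution, no method has such a guarantee.

\begin{theorem}[Threshold at the resolution]\label{thm:threshold}
Let $c>1$, $\theta=(\alpha-\varepsilon)(1-\alpha-\varepsilon)/2$ and $\mathcal M=\mathcal M(T,\Delta,c,\varepsilon)$.
\begin{enumerate}
\item[(a)] If $c>\kappa$, then $\mathcal M\le C(\ln T+\ln\ln\Delta)/\varepsilon$, where $C$ depends only on $\X$ and $c$.
\item[(b)] Always $\mathcal M\ge\theta\min\{T,D(c)-1\}$. If $c<\kappa$, then $\mathcal M\ge\theta T$. In that case every method has a stream, a center $x$ and a radius $r$ such that $\rho(x,X_t)\le r$ in all missed rounds and $\rho(x,X_t)>cr$ in all covered rounds.
\item[(c)] If $\X$ is an infinite-dimensional normed space and $c<\sqrt3$, then $\mathcal M\ge c_1\theta\min\{T,\ln T+\ln\ln\Delta\}$ for an absolute constant $c_1>0$.
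\end{enumerate}
\end{theorem}

These three results are proved in Appendices~\ref{app:geo}--\ref{app:threshold}.

\paragraph{Remark on computation.}
For $c>3$ we may take $c_0=3$, replace $D(c_0)$ by $1$, and use the zero window together with
\begin{equation}\label{eq:forward}
g_t=\one\{t\ge t_0,\ \rho(X_{t_0},X_t)\le2r_k\},\qquad t_0\in[T],\quad r_k=r_0(c/3)^k.
\end{equation}
For radii in $[r_0,\Delta r_0]$, Algorithm~\ref{alg} then needs a number of arithmetic operations and distance evaluations polynomial in $T$, $K$ and $\ln\Delta/\ln(c/3)$. It needs no other knowledge of the metric.

\paragraph{Remark on randomized methods.}
Our lower bounds hold for every realization of a randomized method if the stream may react to past errors. For efficient methods, the failure below $\kappa$ needs no such reaction. Let the scores be i.i.d.\ uniform, and let the covariates descend an $(r,c)$-tree of depth $T$, going in exactly when $S_t>1-\alpha$. The final ball contains exactly these rounds, whose expected number is $\alpha T$. Suppose a method's expected total interval score exceeds that of the true quantile $1-\alpha$ by $\Gamma$. Since $\E\,\IS_t(q)=1-\alpha/2+(q-1+\alpha)^2/(2\alpha)$, the expected number of covered rounds in the enlarged ball is at most
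\[
\E\sum_t|q_t-1+\alpha|\le\sqrt{2\alpha T\Gamma}.
\]
So below the resolution, even the true conditional quantile can fail a local audit.

\subsection{The exponential localizer}

We now return to \eqref{eq:goal}, where no blurring is allowed.

\begin{theorem}[Metrics that admit local coverage]\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa=1$.
\item[(ii)] $\ell(c)<\infty$ for every $c>1$.
\item[(iii)] For every $\varepsilon>0$ there is $T_0$ such that, for all $T\ge T_0$ and $h>0$, some method satisfies on every stream
\[
\Bigl|\sum_{t=1}^T(\err_t-\alpha)\Bigr|\le\varepsilon T,
\qquad
\sup_{x\in\X}\Bigl|\sum_{t=1}^TH_h(x,X_t)(\err_t-\alpha)\Bigr|\le\varepsilon T.
\]
\end{enumerate}
\end{theorem}

For $L_p$ distances, one method handles all bandwidths, and its error is governed by the local mass.

\begin{theorem}[Dimension-free rates in $L_p$]\label{thm:lp}
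Let $1\le p<\infty$ and $\beta=\max(p,2)$. Let $\X$ be a subset of a real space $L_p(\mu)$ with $\mu$ $\sigma$-finite, for example $\mathbb R^d$ with the $\ell_p$ norm.
\begin{enumerate}
\item[(a)] There is a family of windows for which Algorithm~\ref{alg} has the following property on every stream. For all $x\in\X$, $h>0$, nonempty intervals $I$ and experts $i$, with $m=m_I(x,h)$, both
\[
|\bar e_I(x,h)-\alpha|
\qquad\text{and}\qquad
\frac{\alpha}{m}\sum_{t\in I}H_h(x,X_t)\bigl(\IS_t(q_t)-\IS_t(q_{t,i})\bigr)
\]
are at most
\[
C_p\Biggl(\frac{(\ln T)^{5/2}}{m^{1/\beta}}+\sqrt{\frac{\ln(K+1)+\ln(2+|\ln h|)}{m}}\Biggr),
\]
where $C_p$ depends only on $p$.
\item[(b)] Suppose $\X=L_p(\mu)$ is infinite-dimensional. For every $n\in[T]$ there are fixed covariates $X_1,\dots,X_n$ such that, whatever the errors are, some center $x$ satisfies
\[
e^{-3}n\le m_{[n]}(x,1)\le n,
\qquad
|\bar e_{[n]}(x,1)-\alpha|\ge\frac{\alpha(1-\alpha)}{e\,2^\beta}\,n^{-1/\beta}.
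\]
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:iff} and~\ref{app:lp}. Part (b) applies even to a method that knows the stream in advance and ignores efficiency.

\paragraph{Remark on bandwidth selection.}
Part (a) holds simultaneously in $x$, $h$, $I$ and $i$. The bandwidth of the audit may therefore be chosen after seeing the data. The comparator may also change with the region and the period. If the experts are OLCP runs, the method competes in each neighborhood with the run that is best there, and it needs no feasibility condition on the pool.

\section{Examples}

\paragraph{Doubling spaces and networks.}
In a $c$-ladder, the points $x_2,\dots,x_n$ lie within $r$ of $z_1$. For $i<j$ they satisfy $\rho(x_i,x_j)\ge\rho(x_i,z_i)-\rho(x_j,z_i)>(c-1)r$. Every doubling space therefore has $\kappa=1$.

For edge-weighted graphs excluding a fixed minor, Bourneuf and Pilipczuk \cite{bp} bound the length of any sequence with $\rho(x_i,z_j)\le r$ for $j<i$ and $\rho(x_i,z_i)>cr$. Their bound depends only on $c$ and the minor. By Proposition~\ref{prop:geo}, Theorem~\ref{thm:balls} holds on planar networks for every $c>1$, with constants independent of the size of the network.

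\paragraph{$L_p$ and the sup norm.}
An $(r,c)$-tree is a $\delta$-tree in the sense of Appendix~\ref{app:lp}, with $R=cr$ and $\delta=(1-1/c)/2$. Lemma~\ref{lem:lp} thus gives $\kappa=1$ for $L_p$ with $p<\infty$. In infinite dimension, and for fixed $\varepsilon$ and $1<c<\sqrt3$, the minimax slack is of exact order $\min\{T,\ln T+\ln\ln\Delta\}$.

In $\ell_\infty^d$, take the nodes $2e_1,\dots,2e_d$ and the centers $x\in\{-1,1\}^d$. The distance $\|x-2e_t\|_\infty$ is $1$ if $x_t=1$ and $3$ otherwise. Hence $D(c)\ge d$ for $c<3$, and the slack is at least $\theta\min\{T,d-1\}$. Any space containing all $\ell_\infty^d$ isometrically has $\kappa=3$. An example is $C[0,1]$ with the uniform distance.

\paragraph{Nearly Euclidean norms.}
Let $\{e_i\}\cup\{f_j\}$ be an orthonormal basis of $\ell_2$. For $a\in(1,2]$ define
\[
\|v\|'=\max\Bigl\{\|v\|_2,\ \frac a{\sqrt2}\sup_{j\ge i}|\langle v,e_i-f_j\rangle|\Bigr\}.
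\]
Then $\|e_i-f_j\|'$ is $\sqrt2$ for $j<i$ and $a\sqrt2$ for $j\ge i$, so $\kappa\ge a$. Since $\|v\|_2\le\|v\|'\le a\|v\|_2$, an $(r,c)$-tree with $c>a$ is a Euclidean $(r,c/a)$-tree. Hence $\kappa=a$. An arbitrarily small distortion of the Euclidean norm thus destroys property (iii) of Theorem~\ref{thm:iff}.

\section{Conclusion and future work}

The resolution of the metric determines how finely an online method can localize its coverage on arbitrary streams. A tolerance above $3$ always suffices, and kernel-weighted coverage without tolerance requires $\kappa=1$.

The results have limits. For $c\le3$ and in Theorem~\ref{thm:lp}, the window families are very large, and we do not provide an efficient implementation. We have not optimized the logarithmic factors in Theorem~\ref{thm:lp}, or settled the case $c=\kappa$ in general. The guarantees concern empirical coverage, and efficiency is measured by interval score rather than size alone. Open directions include fast algorithms below tolerance $3$ and the resolution of edit and transport distances.

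\appendix

\section{Proof of Proposition~\ref{prop:cal}}\label{app:cal}

Throughout the appendices, $Z_t:=\err_t-\alpha$.

\begin{proof}
There are at most $T^2$ intervals and $2T$ stakes, so $\sum_jW_{0,j}\le1$. Capitals stay positive because $|\phi_{t,j}Z_t|\le1/2$. If $\sum_jW_{t-1,j}\le1$, then $\Psi_t$ is a well-defined affine function, and the total capital changes by $\Psi_t(q_t)Z_t$. This change vanishes at a zero of $\Psi_t$. If $\Psi_t>0$ on $[0,1]$, then $q_t=1$ and $Z_t<0$. If $\Psi_t<0$ on $[0,1]$, then $q_t=0$ and $Z_t>0$. By induction the total never exceeds one.

Fix $g,I,i$. Put $a_t=g_t\psi_{t,i}(q_t)Z_t$, $V=\sum_{t\in I}g_t^2$ and $L=L(g)\ge1$. Since $W_{T,j}\le1$, we have $\sum_{t\in I}\ln(1+\eta a_t)\le L$ for every stake. Apply $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$, with stakes of both signs. For each positive stake this gives
\[
\Bigl|\sum_{t\in I}a_t\Bigr|\le\eta V+L/\eta.
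\]
If $V\le4L$, the stake $1/2$ gives at most $\sqrt{LV}+2L$. Otherwise $T^{-1/2}\le\sqrt{L/V}<1/2$. Then some stake lies in $[\sqrt{L/V},2\sqrt{L/V})$, and it gives at most $3\sqrt{LV}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:geo}}\label{app:geo}

A \emph{subtree} of depth $k\ge1$ consists of a node together with two subtrees of depth $k-1$, one anywhere below each of its branches. A subtree of depth $0$ has no nodes. Each path of a subtree inherits the center of some full path that extends it. Thus a subtree of an $(r,c)$-tree is again an $(r,c)$-tree. We use a standard coloring fact.

\begin{lemma}\label{lem:color}
Color the nodes of a tree of depth $n$, and let $n_i$ be the largest depth of a subtree of color $i$. Then $\sum_in_i\ge n$.
\end{lemma}

\begin{proof}
Use induction on $n$. The two branches of the root have depth vectors whose sums are at least $n-1$. If the vectors differ, their coordinatewise maximum has sum at least $n$. If they agree, the root adds one to the coordinate of its own color.
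\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geo}]
\pfstep{Step 1: $D(3)\le1$.}
Suppose an $(r,3)$-tree has depth two. Let $z$ be its root and $z'$ its in-child. Let $x$ and $x'$ be the centers of the paths (in, in) and (in, out). Then
\[
\rho(x',z')\le\rho(x',z)+\rho(z,x)+\rho(x,z')\le3r,
\]
a contradiction.

\pfstep{Step 2: A ladder gives a tree.}
In a $c$-ladder of length $2^n$, bisect the index set repeatedly. At each node use $z_j$, where $j$ is the last index of the lower half. The upper half is the in branch and the lower half is the out branch. This gives an $(r,c)$-tree of depth $n$ with centers $x_i$.

\pfstep{Step 3: A tree gives a ladder.}
Start with an $(r,c)$-tree of depth $d$. At stage $i$, choose any center $x_i$ of the current tree. Call a node $z$ \emph{near} if $\rho(x_i,z)\le\sqrt c\,r$, and \emph{far} otherwise. By Lemma~\ref{lem:color}, pass to a subtree of one color and at least half the depth, and call its root $z_i$. Continue with its out branch if the color is near, and with its in branch if the color is far.

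Among the far stages,
\[
\rho(x_i,z_j)\le r\quad(j<i),\qquad\rho(x_i,z_j)>\sqrt c\,r\quad(j\ge i).
\]
These stages form a $\sqrt c$-ladder. Among the near stages, renumbered consecutively,
\[
\rho(x_i,z_j)>cr\quad(j<i),\qquad\rho(x_i,z_j)\le\sqrt c\,r\quad(j\ge i).
\]
The pairs $(x_{i+1},z_i)$ in reverse order then form a $\sqrt c$-ladder with one pair fewer than the number of near stages.

Each stage at most halves the depth plus two, and a stage can be run whenever the depth is positive. Let $\ell=\ell(\sqrt c)$. If $d\ge4^{\ell+2}$, we can run $2\ell+3$ stages. At least $\ell+2$ of them share a color and give a ladder of length $\ell+1$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:balls}}\label{app:balls}

\begin{proof}
\pfstep{Step 1: Windows for one radius.}
Write $D=D(c_0)$ and fix $r$. We construct at most $(T+1)^D$ binary windows such that, for every stream and center $x$, one of them satisfies
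\begin{equation}\label{eq:sandwich}
\one\{\rho(x,X_t)\le r\}\le g_t\le\one\{\rho(x,X_t)\le c_0r\}\qquad\text{for all }t.
\end{equation}
For $V\subseteq\X$, let $d(V)$ be the largest depth of an $(r,c_0)$-tree with centers in $V$, and put $d(\emptyset)=-1$. In round $t$, let
\[
V^1=\{v\in V:\rho(v,X_t)\le r\},\qquad V^0=\{v\in V:\rho(v,X_t)>c_0r\}.
\]
If $V\ne\emptyset$, these two sets cannot both have depth $d(V)$, since joining their trees at $X_t$ would give a deeper tree.

For each $J\subseteq[T]$ with $|J|\le D$, define a window as follows. Start with $V=\X$. In round $t$ the default guess is $\one\{d(V^1)=d(V)\}$. If $t\notin J$, output the guess. If $t\in J$, output the opposite bit $g_t$ and replace $V$ by $V^{g_t}$.

Given the stream and $x$, run this rule and put $t$ in $J$ exactly when the guess violates \eqref{eq:sandwich}. Each such round keeps $x$ in $V$ and strictly lowers $d(V)$. So $|J|\le D$, and the resulting window satisfies \eqref{eq:sandwich}.

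For $c_0=3$, the $T$ windows \eqref{eq:forward} with $r_k=r$, together with the zero window, also suffice. Take $t_0$ to be the first round with $\rho(x,X_{t_0})\le r$ and apply the triangle inequality. If there is no such round, take the zero window.

\pfstep{Step 2: All radii.}
Let $b=c/c_0$. Apply Step 1 to each radius $r_k=r_0b^k$, $k\in\mathbb Z$, and give each of its windows the weight
\[
\pi=\frac1{5(1+|k|)^2(T+1)^D}.
\]
These weights sum to less than $1/2$. Give weight $1/2$ to the constant window $g\equiv1$.

For a given $r$, take $k=\lceil\ln(r/r_0)/\ln b\rceil$, so that $r\le r_k$ and $c_0r_k\le cr$. Let $A$ be the support of a window satisfying \eqref{eq:sandwich} at radius $r_k$. Since $1+|k|\le2+|\ln(r/r_0)|/\ln b$, we have $L(g)\le L$. Proposition~\ref{prop:cal} and \eqref{eq:is} give the bound. The constant window gives the statement for $A=[T]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

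\begin{proof}
\pfstep{Step 1: Part (a).}
Apply Theorem~\ref{thm:balls} with $c_0\in(\kappa,c)$ and one arbitrary expert. For every $n\ge0$,
\[
3\sqrt{Ln}+2L\le\varepsilon n+4L/\varepsilon.
\]
The inclusions for $A$ now give \eqref{eq:slack} with $M=4L/\varepsilon$. For $r\in[r_0,\Delta r_0]$ we have $L\le C(\ln T+\ln\ln\Delta)$.

\pfstep{Step 2: Part (b).}
Given an $(r,c)$-tree of depth $n\le T$, present its nodes as covariates, with arbitrary responses. Go in after a miss and out otherwise. The center $x$ of the resulting path satisfies
\[
E_{[n]}(x,r)=N_{[n]}(x,cr)=E,
\]
where $E$ is the total number of misses. For a deterministic method this defines a fixed stream. If $c<\kappa$, then $D(c)=\infty$ and we may take $n=T$. This proves the last assertion of (b).

Now let $n=\min\{T,D(c)-1\}\ge1$. Use the in branch of a tree of depth $n+1$ with root $z$, and set $r_0=r$. Each node of this branch lies within $2r$ of $z$, because some center lies within $r$ of both. Apply \eqref{eq:slack} to the balls $(x,r)$ and $(z,2r)$:
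\begin{equation}\label{eq:twoballs}
(1-\alpha-\varepsilon)E\le M,\qquad E\ge(\alpha-\varepsilon)n-M.
\end{equation}
Together these give $M\ge\theta n$.

\pfstep{Step 3: The term $\ln\ln\Delta$ in part (c).}
Let $v$ be a unit vector, and let $n\le T$ satisfy $(2c)^{2^n}\le\Delta$. Put $r_k=r_0(2c)^k$, and maintain a set of candidate indices, initially $\{0,\dots,2^n-1\}$. In each round present $r_jv$, where $j$ is the first index of the upper half. Keep the upper half after a miss, and the lower half otherwise.

Let $k$ be the index left after $n$ rounds. All missed covariates have norm at most $r_k$, and all covered ones have norm at least $2cr_k$. The ball $(0,\Delta r_0)$ contains every covariate. So \eqref{eq:twoballs} holds again, and
\[
\mathcal M\ge\theta\min\bigl\{T,\lfloor\log_2(\ln\Delta/\ln(2c))\rfloor\bigr\}.
\]

\pfstep{Step 4: The term $\ln T$ in part (c).}
In $\ell_2^T$, represent a vertex $u$ by $e_u$ and an edge $uv$ by $(e_u+e_v)/2$. An edge is at distance $\sqrt{1/2}$ from its endpoints and $\sqrt{3/2}$ from every other vertex. Dvoretzky's theorem \cite{dvoretzky} says that an infinite-dimensional normed space contains $\ell_2^T$ with distortion arbitrarily close to one. Since $c<\sqrt3$, there is a copy of this configuration and a radius $r_0$ such that incident pairs are within $r_0$, and all other vertex--edge pairs are farther apart than $cr_0$.

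We present edges as covariates. Define a strategy $P(a,b)$ that ends with a vertex having either exactly $a$ presented edges, all missed, or exactly $b$, all covered. If $a=0$ or $b=0$, return an unused vertex. Otherwise proceed as follows.
\begin{enumerate}
\item Run $P(a-1,b)$. Stop if it returns a vertex with $b$ covered edges. If not, it returns a vertex $u$ with $a-1$ missed edges.
\item Run $P(a,b-1)$ on unused vertices. Stop if it returns a vertex with $a$ missed edges. If not, it returns a vertex $v$ with $b-1$ covered edges.
\item Present $uv$. Return $u$ after a miss, and $v$ otherwise.
\end{enumerate}
By induction, $P(a,b)$ uses at most $2^{a+b}$ vertices and $2^{a+b}-1$ rounds. Run $P(n,n)$ with $n=\lfloor\log_4T\rfloor\ge1$, and let $I$ be the rounds used. At the returned vertex, \eqref{eq:slack} gives $M\ge\min\{\alpha-\varepsilon,1-\alpha-\varepsilon\}\,n\ge\theta n$. The larger of this bound and that of Step 3 proves (c).
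\end{proof}

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

\begin{proof}
Proposition~\ref{prop:geo} shows that (i) and (ii) are equivalent.

Assume (i). Apply Theorem~\ref{thm:balls} with $c=e^{\varepsilon/2}$, $c_0=\sqrt c$, $r_0=h$ and $K=1$. For every $x$ and $u>0$,
\[
\Bigl|\sum_t\one\{\rho(x,X_t)\le uh\}Z_t\Bigr|\le3\sqrt{L_uT}+2L_u+\sum_t\one\{uh<\rho(x,X_t)\le cuh\}.
\]
Here $L_u\le C(\ln T+\ln(2+|\ln u|))$, with $C$ independent of $x$ and $h$. Integrate against $e^{-u}\,du$, using
\[
H_h(x,x')=\int_0^\infty\one\{\rho(x,x')\le uh\}e^{-u}\,du.
\]
The first two terms contribute $o(T)$. The last contributes $\sum_t(H_{ch}-H_h)(x,X_t)\le T\ln c=\varepsilon T/2$, because $|\partial H_h/\partial\ln h|\le1/e$. The case $A=[T]$ of Theorem~\ref{thm:balls} controls the marginal error. This proves (iii).

If (i) fails, choose $1<c<\kappa$ and an $(r,c)$-tree of depth $T$, and set $h=r$. Against any method, use the stream from Step 2 of Appendix~\ref{app:threshold}. With $E$ misses in total, the center of the path satisfies
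\[
\sum_tH_h(x,X_t)Z_t\ge e^{-1}(1-\alpha)E-e^{-c}\alpha(T-E)\ge\alpha(1-\alpha)(e^{-1}-e^{-c})T-|E-\alpha T|.
\]
This contradicts (iii) when $2\varepsilon<\alpha(1-\alpha)(e^{-1}-e^{-c})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

For $R>0$, put $f_x(z)=\min\{\rho(x,z)/R,1\}$. A \emph{$\delta$-tree} has a pair $(z,\tau)\in\X\times\mathbb R$ at each node and a center $x$ on each path. We require $f_x(z)\le\tau-\delta$ where the path goes in, and $f_x(z)\ge\tau+\delta$ where it goes out. Let $F(\delta)$ be the supremum of the depths over all $R$. This is the sequential fat-shattering dimension \cite{rst} of truncated distances. In this appendix, $C$ denotes constants that depend only on $p$.

\begin{lemma}\label{lem:lp}
If $\X\subseteq L_p(\mu)$, then $F(\delta)\le C\delta^{-\beta}$ for $0<\delta\le1/2$.
\end{lemma}

\begin{proof}
\pfstep{Step 1: Reduction to one scale.}
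Rescale so that $R=1$. Both branches of each node are realized, so $\delta\le\tau\le1-\delta$. Hence the in and out inequalities also hold for the untruncated distance. Give a node color $i\ge0$ if $\tau\in(2^{-i-1},2^{-i}]$. Only colors with $2^i\delta\le1$ occur. After multiplication by $2^i$, a subtree of color $i$ has thresholds in $(1/2,1]$ and margin $\delta'=2^i\delta$. By Lemma~\ref{lem:color} and a geometric sum, it suffices to bound its depth by $C(\delta')^{-\beta}$.

Translate its root to $0$ and keep only the in branch, of depth $n$. Every center now has norm at most $1$. Every node is within $1$ of some center, so it has norm at most $2$.

Follow a uniformly random path, with signs $\sigma_t=1$ for out and $\sigma_t=-1$ for in. Its nodes $(z_t,\tau_t)$ are predictable, and its center $x_\sigma$ depends on all the signs. Put $\gamma=p2^{-p}\delta'$. Since $(\tau_t+\delta')^p\ge\tau_t^p+2\gamma$,
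\[
\sigma_t\bigl(\|x_\sigma-z_t\|^p-\tau_t^p-\gamma\bigr)\ge\gamma.
\]
Write $\|x-z\|^p=\|x\|^p+\|z\|^p+B(x,z)$. Sum over $t$ and take expectations. Predictable terms vanish, and $\E|\sum_t\sigma_t|\le\sqrt n$, so
\begin{equation}\label{eq:margin}
n\gamma\le\sqrt n+\E\sum_{t=1}^n\sigma_tB(x_\sigma,z_t).
\end{equation}
It remains to bound the last term by $Cn^{1-1/\beta}$.

\pfstep{Step 2: The case $p\le2$.}
We use Schoenberg's embedding \cite{schoenberg}. For $p<2$, a change of variables gives
\[
|a|^p=c_p\int_{\mathbb R}|e^{\mathrm ia\xi}-1|^2|\xi|^{-1-p}\,d\xi
\]
for a constant $c_p>0$. Define $\Phi(x)(\omega,\xi)=\sqrt{c_p}\,(e^{\mathrm i\xi x(\omega)}-1)|\xi|^{-(1+p)/2}$, viewed as an element of a real Hilbert space. For $p=2$, let $\Phi(x)=x$. In both cases $\Phi(0)=0$ and $\|\Phi(x)-\Phi(z)\|^2=\|x-z\|^p$. Therefore $B(x,z)=-2\langle\Phi(x),\Phi(z)\rangle$. By orthogonality of martingale increments, the last term of \eqref{eq:margin} is at most $2\,\E\|\sum_t\sigma_t\Phi(z_t)\|\le2\sqrt{2^pn}$.

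\pfstep{Step 3: A factorization for $p>2$.}
Let $[u]=\operatorname{sgn}(u)|u|^{p-1}$ and $G(u,b)=[u-b]-[u]+[b]$. Differentiation in $a$ shows that
\begin{equation}\label{eq:factor}
|a-b|^p-|a|^p-|b|^p=-pa[b]+p\int_0^aG(u,b)\,du.
\end{equation}
Apply the mean value theorem to $[u-b]-[-b]$ when $|u|\le|b|$, and to $[u-b]-[u]$ otherwise. This gives
\[
|G(u,b)|\le C\min(|u|,|b|)\max(|u|,|b|)^{p-2}.
\]
Take the conjugate pairs $(s_1,s_1')=(p,\frac p{p-1})$ and $(s_2,s_2')=(\frac{p+1}p,p+1)$. For $k=1,2$ define
\[
U_k(a)(u)=\operatorname{sgn}(a)\one\{u\text{ lies between }0\text{ and }a\}\,|u|^{(p-1)/s_k},
\]
and put
\[
V_1(b)(u)=\frac{G(u,b)\one\{|u|\le|b|\}}{|u|^{(p-1)/s_1}},
\qquad
V_2(b)(u)=\frac{G(u,b)\one\{|u|>|b|\}}{|u|^{(p-1)/s_2}}.
\]
Then $\int_0^aG(u,b)\,du=\sum_k\int U_k(a)V_k(b)\,du$, and $\int|U_k(a)|^{s_k}\,du=|a|^p/p$. We have $V_k(0)=0$, and for $b\ne0$,
\begin{align*}
\int|V_1(b)|^{s_1'}\,du&\le C|b|^{(p-2)s_1'}\int_{|u|\le|b|}|u|^{s_1'-1}\,du\le C|b|^p,\\
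\int|V_2(b)|^{s_2'}\,du&\le C|b|^{p+1}\int_{|u|>|b|}|u|^{-2}\,du\le C|b|^p.
\end{align*}
Set $a=x(\omega)$ and $b=z(\omega)$ in \eqref{eq:factor}, and integrate over $\mu$. This writes $B(x,z)$ as a sum of three pairings $\langle U(x),V(z)\rangle$ between spaces $L_s$ and $L_{s'}$. The first is $-p\int x[z]\,d\mu$, and the other two are over $\mu\otimes du$. In each pairing $s'\in\{\frac p{p-1},p+1\}$, and $\|U(x)\|_s,\|V(z)\|_{s'}\le C$ whenever $\|x\|\le1$ and $\|z\|\le2$.

\pfstep{Step 4: The martingale bound for $p>2$.}
Burkholder's inequality \cite{burkholder} states that real martingale differences satisfy $\E|\sum_td_t|^{s'}\le C_{s'}\E(\sum_td_t^2)^{s'/2}$ for $1<s'<\infty$. The right side is at most $C_{s'}n^{(s'/2-1)_+}\sum_t\E|d_t|^{s'}$. Apply this pointwise to $d_t=\sigma_tV(z_t)$ and integrate. We obtain
\[
\E\Bigl\|\sum_t\sigma_tV(z_t)\Bigr\|_{s'}\le Cn^{1/\min(s',2)}\le Cn^{1-1/p}.
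\]
H\"older's inequality bounds the last term of \eqref{eq:margin} by $Cn^{1-1/p}$.

For every $p$ we now have $n\gamma\le Cn^{1-1/\beta}$. Hence $n+1\le C(\delta')^{-\beta}$, as required.
\end{proof}

\begin{lemma}\label{lem:cover}
For $R>0$ and $0<\delta\le1/2$, there are at most $(1+T/\delta)^{F(\delta)}$ rules, each computing a number $\hat f_t$ from $X_1,\dots,X_t$, with the following property. For every stream and center $x$, some rule satisfies $|\hat f_t-f_x(X_t)|\le2\delta$ for all $t$.
\end{lemma}

\begin{proof}
Let $d(V)$ be the largest depth of a $\delta$-tree at radius $R$ with centers in $V$, and put $d(\emptyset)=-1$. In round $t$, split $V$ into at most $1/\delta$ bins
\[
V^k=\{v\in V:2k\delta\le f_v(X_t)<2(k+1)\delta\}.
\]
Call a bin \emph{full} if $d(V^k)=d(V)$. If $V\ne\emptyset$, bins $k$ and $k'\ge k+2$ cannot both be full, since their trees could be joined at the node $(X_t,(2k+3)\delta)$. Let $\hat k$ be the first full index, or $0$ if there is none. Every full index then lies in $\{\hat k,\hat k+1\}$.

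A rule is specified by at most $F(\delta)$ corrections $(t,k)$ at distinct times. It starts with $V=\X$ and by default outputs $2(\hat k+1)\delta$. At a correction it outputs $2(k+1)\delta$ and replaces $V$ by $V^k$. Given $x$, correct to the bin of $x$ exactly when its index lies outside $\{\hat k,\hat k+1\}$. Each correction keeps $x$ in $V$ and lowers $d(V)$, so at most $F(\delta)$ are needed. Every output is within $2\delta$ of $f_x(X_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The upper bound uses the fact that an additive approximation of the distance is a multiplicative approximation of the kernel. This keeps every variance proportional to the local mass.

\pfstep{Step 1: The windows.}
Let $\Lambda=2\ln T$. For $k\in\mathbb Z$ and $0\le j\le\log_2T$, put $h_k=e^{k/T}$ and $\delta_j=2^{-j}/(2\Lambda)$. Apply Lemma~\ref{lem:cover} with $R=\Lambda h_k$ and $\delta=\delta_j$, and map each rule to $u_t^j=\exp(-\Lambda\hat f_t)$. Put $u^{-1}=0$. For every pair of rules at levels $j$ and $j-1$ with the same $k$, include the window
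\[
g_t^j=2^j(u_t^j-u_t^{j-1})/6,\quad\text{clipped to }[-1,1].
\]
For each $(k,j)$ there are at most $n_j^2$ such windows, where $n_j=(1+T/\delta_j)^{F(\delta_j)}$. Give each the weight $1/(5(1+|k|)^2Tn_j^2)$. These weights sum to at most one.

\pfstep{Step 2: Decomposition of a neighborhood.}
Fix $x,h,I$ and $i\in\{0,\dots,K\}$, and put $a_t=\psi_{t,i}(q_t)Z_t\in[-1,1]$. By \eqref{eq:is}, it suffices to bound $m^{-1}|\sum_{t\in I}H_h(x,X_t)a_t|$. Let
\[
P=(\ln T)^{\beta+1},\qquad\lambda=\ln(K+1)+\ln(2+|\ln h|).
\]
The quantity to be bounded is at most one, so we may assume $m\ge\max(P,\lambda)$.

Take $k=\lceil T\ln h\rceil$, and set $w_t=\exp(-\Lambda f_x(X_t))=\max\{H_{h_k}(x,X_t),T^{-2}\}$. Since $|\partial H_h/\partial\ln h|\le1/e$,
\[
\sum_t|w_t-H_h(x,X_t)|\le1/e+1/T\le1,\qquad\text{and so}\qquad\sum_{t\in I}w_t\le2m.
\]
At each level choose the rule that Lemma~\ref{lem:cover} provides for $x$. Then $|\ln u_t^j-\ln w_t|\le2^{-j}$, which gives $|u_t^j-w_t|\le2^{1-j}w_t$. It follows that $|g_t^j|\le w_t\le1$, so no clipping occurs and $\sum_{t\in I}(g_t^j)^2\le2m$. For each level $J$, telescoping gives
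\[
\Bigl|w_t-6\sum_{j=0}^J2^{-j}g_t^j\Bigr|\le2^{1-J}w_t.
\]

\pfstep{Step 3: Summation over levels.}
We have $\ln(1+T/\delta_j)\le C\ln T$ and $1+|k|\le T(2+|\ln h|)$. Lemma~\ref{lem:lp} therefore gives $L(g^j)\le C(2^{j\beta}P+\lambda)$. By Proposition~\ref{prop:cal},
\[
\Bigl|\sum_{t\in I}H_h(x,X_t)a_t\Bigr|\le1+C2^{-J}m+C\sum_{j=0}^J\Bigl(2^{j(\beta/2-1)}\sqrt{mP}+2^{j(\beta-1)}P\Bigr)+C\sqrt{m\lambda}.
\]
Choose $J$ with $2^J\le(m/P)^{1/\beta}<2^{J+1}$. Then $0\le J\le\log_2T$. Because $\beta\ge2$, each summand and $2^{-J}m$ are at most $2m(P/m)^{1/\beta}$. The right side is thus at most
\[
C(\ln T)^{2+1/\beta}m^{1-1/\beta}+C\sqrt{m\lambda}.
\]
Dividing by $m$ proves (a).

\pfstep{Step 4: The lower bound.}
First work in $\ell_\beta^n$ with $X_t=e_t$. Put $a=n^{-1/\beta}$, $\sigma_t=2\err_t-1$ and $x=a\sum_t\sigma_te_t$. Then $\|x\|=1$ and
\[
\|x-e_t\|^\beta=1-1/n+(1-a\sigma_t)^\beta.
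\]
These distances are at most $2$, and $(1+a)^\beta-(1-a)^\beta\ge\beta a$. Every missed point is therefore closer to $x$ than every covered point, by at least $2^{1-\beta}a$. At the center $-x$ the roles are reversed.

An infinite-dimensional $L_p(\mu)$ contains $\ell_\beta^n$ with distortion arbitrarily close to one. For $p\ge2$ use functions with disjoint supports, and for $p<2$ use Dvoretzky's theorem. Choose a copy in which, for all sign patterns, these distances are at most $3$ and the gaps are at least $\zeta=2^{-\beta}a$. With $h=1$, both centers then have mass in $[e^{-3}n,n]$.

If all errors are equal, then $|\bar e_{[n]}(x,1)-\alpha|\ge\min(\alpha,1-\alpha)$ and we are done. Otherwise, let $o$ be the log-odds of the unweighted miss frequency. The log-odds of $\bar e_{[n]}(x,1)$ are at least $o+\zeta$, and those of $\bar e_{[n]}(-x,1)$ are at most $o-\zeta$. One of them differs from $\ln(\alpha/(1-\alpha))$ by at least $\zeta$. Within distance one of that value, the logistic function has derivative at least $\alpha(1-\alpha)/e$. Since $\zeta\le1$, the corresponding center has coverage error at least $\alpha(1-\alpha)\zeta/e$. This proves (b).
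\end{proof}

\end{document}
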